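# Optimal rates of frequency estimation in stationary cyclical processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the frequency $\lambda$ can be estimated from $n$ observations of the stationary cycle $y_t=(a+A_t)\sin(\psi+\lambda t+P_t)+e_t$. The phase shift $P_t$ is a Gaussian process integrated of order $d\in[1/2,3/2)$. The amplitude and the noise are weakly dependent, and all these laws are known. If the phase were observed on the real line, the optimal rate would be $n^{d-3/2}$. We prove that for every $d\in(1/2,1]$ the optimal rate is only $n^{-1/2}$, even without measurement noise, and that for $d>1$ it is $n^{d-3/2}$.

Faster rates are thus confined to $d=1/2$, where the autocovariance behaves like $\tau^{-\beta}\cos\lambda\tau$. There the optimal exponent is $1$ for $\beta\le1$, $1/(2\beta-1)$ for $1<\beta<3/2$, and $1/2$ for $\beta\ge3/2$. When $\beta$ lies between $1$ and an absolute constant, our lower bounds require sufficiently strong phase jitter or measurement noise. The proofs compare the loss of information with a long-range percolation process.

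## 1 Introduction

The period of a cycle is usually the first quantity that an empirical study reports. For Gaussian cycles its estimation is well understood. However, Lenart (2024) showed that these models tie the mean of the amplitude to its standard deviation, and he proposed to modulate the amplitude and the phase shift directly. He proved that an integrated Gaussian phase shift produces a stationary series, and he computed its moments. The frequency is unknown in that model, but its estimation was not studied. We determine how much the data can say about it.

We work with the process

$$y_t=(a+A_t)\sin\theta_t+e_t,\qquad \theta_t=\psi+\lambda t+P_t. \tag{1}$$

Here $P_0=0$, and the increments $X_t=P_t-P_{t-1}$ form a zero-mean stationary Gaussian sequence. The initial phase $\psi$ is uniform on $[0,2\pi)$, and $e_t$ is measurement noise, possibly zero. The ingredients $\psi,P,A,e$ are independent, and their laws do not depend on $\lambda$. Lenart writes the phase shift as $\lambda P_t$. We absorb the factor $\lambda$ into $P_t$, whose scale is a separate parameter.

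Throughout, the sample is $y_1,\dots,y_n$, and $\lambda$ ranges over a compact interval $\Lambda\subset(0,\pi)$ of positive length. Estimators may use the laws of the other ingredients. A rate $r_n$ is *attainable* if some estimators satisfy

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\lambda\in\Lambda}\mathbb P_\lambda(|\hat\lambda-\lambda|>Mr_n)=0 .$$

It is a *lower bound* if, for some $c>0$ and all large $n$, every estimator satisfies $\sup_\lambda\mathbb P_\lambda(|\hat\lambda-\lambda|\ge cr_n)\ge1/4$. It is *optimal* if it is both.

### 1.1 Review of known rates

The frequency of a fixed sinusoid in stationary noise is estimated at the rate $n^{-3/2}$ (Walker, 1971; Hannan, 1973). The stochastic cycle of Harvey (1985) is a regular ARMA model, with the rate $n^{-1/2}$. For linear processes with a spectral pole at an unknown frequency, Giraitis, Hidalgo and Robinson (2001) obtained the rate $n^{-1}$.

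Random phases have mainly been studied in engineering. Tretter (1985) and Kay (1989) estimate the frequency by regression on the phase or on its increments. For a random walk phase, Barbieri and Colavolpe (2007) evaluate the Cramér–Rao bound by simulation and approximation. Brown, Mudumbai and Dasgupta (2012) derive such bounds from unwrapped phase observations. We know of no earlier determination of the optimal rates when the phase is fractionally integrated and cannot be unwrapped.

### 1.2 The phase ambiguity

The series (1) depends on $\theta_t$ only modulo $2\pi$. The following example shows why this matters.

**Example 1.1.** Let $A_t=e_t=0$, and let $P_t$ be integrated of order $d=0.6$ with a very small innovation variance. The statistic $(\theta_n-\theta_0)/n$ has an error of order $n^{-0.9}$. Suppose that we know every $\theta_t$ modulo $2\pi$ and rebuild $\theta_n-\theta_0$ one step at a time. Each step has a tiny probability of being wrong by a full turn, and these mistakes accumulate.

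The increments of $P_t$ are antipersistent, so one might hope to detect the mistakes from later data and correct them. Theorem 3.1 shows that no procedure does this well enough to improve on $n^{-1/2}$.

### 1.3 Related problems outside time series analysis

Garban and Sepúlveda (2020) found a phase transition in the reconstruction of the planar Gaussian free field from its values modulo a constant. Garban (2023) proved that, at high temperature, an integer constraint is invisible in the scaling limit of certain long-range Gaussian chains. The law of our phase given its values modulo $2\pi$ is a randomly shifted chain of this kind. Those results do not bound the information about a drift.

Our lower bounds use two known ideas. The first is the comparison of a noisy channel with an erasure channel (Polyanskiy and Wu, 2017, 2020; see also Abbe and Boix-Adserà, 2020). The second is renormalization for percolation with inverse-square connection probabilities (Newman and Schulman, 1986; Imbrie and Newman, 1988). We use it in a form close to that of Duminil-Copin, Garban and Tassion (2020).

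### 1.4 Main contribution

The main result is the table of rates in Theorem 3.1. Its central part is a *root-$n$ barrier*. For every $d\in(1/2,1]$, however small the phase innovations, the optimal rate is the same as for a random walk phase. At $d=1/2$ we find a continuously varying exponent, with transitions at $\beta=1$ and $\beta=3/2$. For $\beta$ between $1$ and an absolute constant, the lower bounds need a sufficiently high noise level.

Two steps go beyond the methods cited above. First, we move the long-range part of the phase noise onto points that are already connected. This removes the factor $\theta^2$, the squared cluster density, that multiplies $\beta$ in the percolation estimates and would spoil the exponent. Second, we build the starting configuration out of rare losses of a full turn. This is what allows arbitrarily small noise in the root-$n$ barrier.

### 1.5 Article structure

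Section 2 states the assumptions, the information bounds and the properties of two estimators. Section 3 combines them and discusses particular phase processes. All proofs are in the Appendix.

## 2 Theoretical results

### 2.1 Phase and amplitude processes

Write $\gamma_X(k)=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)e^{ik\omega}d\omega$ for the autocovariance of $X_t$.

**Assumption 2.1.** For some $d\in[1/2,3/2)$ and $\sigma\ge0$,

$$g(\omega)=|1-e^{i\omega}|^{2-2d}g_0(\omega)+\sigma^2|1-e^{i\omega}|^2,$$

where $g_0$ is even, positive, periodic and infinitely differentiable. If $d=1/2$, we put $\beta=g_0(0)/\pi$.

This covers every invertible ARFIMA$(p,d,q)$ phase, with optional white *jitter* of variance $\sigma^2$. Lenart's model is the case $d=1$. Standard calculations give $\gamma_X(k)=O(|k|^{2d-3})$. For $V(\tau)=\operatorname{Var}P_\tau$ they give

$$V(\tau)\asymp\tau^{2d-1}\quad(d>1/2),\qquad V(\tau)=2\beta\log\tau+O(1)\quad(d=1/2). \tag{2}$$

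**Assumption 2.2.** The process $A_t$ has zero mean and is stationary up to order four, with absolutely summable fourth cumulants and $\gamma_A(\tau)=O(\tau^{-2})$. Moreover, $a\ne0$ and $a^2+\gamma_A(1)\ne0$. The $e_t$ are IID with zero mean and a finite fourth moment.

With $\rho(\tau)=e^{-V(\tau)/2}$, the autocovariance of (1) at $\tau\ne0$ is

$$E(y_ty_{t+\tau})=\tfrac12\big(a^2+\gamma_A(\tau)\big)\rho(\tau)\cos\lambda\tau. \tag{3}$$

Some lower bounds use the following notion.

**Definition 2.1.** The cycle has *noise level at least* $\sigma_0$ if one of the following holds:

- $\sigma\ge\sigma_0$;
- $|a+A_t|\le a_*$ almost surely, and the $e_t$ are IID $N(0,\sigma_e^2)$ with $\sigma_e\ge\sigma_0a_*>0$.

### 2.2 Information about the frequency

Let $\mathcal K_n(h)$ be the supremum over $\lambda$ of the Kullback–Leibler divergence of the law of the sample at $\lambda+h$ from its law at $\lambda$. The two theorems below do not need Assumption 2.2. The first is the elementary bound for the unwrapped phase.

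**Theorem 2.1.** *Under Assumption 2.1, $\mathcal K_n(h)\le Cn^{3-2d}h^2$.*

The second describes what is lost by reduction modulo $2\pi$. It needs only a lower bound on the spectral density.

**Theorem 2.2.** *Let $g(\omega)=g_1(\omega)+\sigma^2|1-e^{i\omega}|^2$ with $\sigma\ge0$. Suppose that, for some finite $\beta>1$,*

$$\inf_{0<|\omega|\le\pi}\frac{g_1(\omega)}{|\omega|}>0,\qquad \liminf_{\omega\to0}\frac{g_1(\omega)}{\pi|\omega|}\ge\beta .$$

*i) There is an absolute constant $\beta_0$ such that, if $\beta>\beta_0$, then $\mathcal K_n(h)\le Cnh^2$.*

*ii) There is $\sigma_0$, depending only on $g_1$ and $\beta$, with the following property. If the noise level is at least $\sigma_0$, then*

$$\mathcal K_n(h)\le C_\kappa\, n|h|^\kappa\quad\text{for every }\kappa\in[1,2]\text{ with }\kappa<2\beta-1 .$$

*The constants do not depend on $n$ or $h$.*

**Remark 2.1.** Part i) applies whenever $g$ is bounded below away from the origin and $g(\omega)/|\omega|\to\infty$ as $\omega\to0$. As the proof shows, it remains true if the observer is given all the $\theta_t$ modulo $2\pi$ and all the amplitudes. In particular, observing the companion series $(a+A_t)\cos\theta_t$ does not remove the barrier.

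### 2.3 Estimators

For $N=\lfloor n/2\rfloor$ and $2\le T\le n/4$, define

$$Z_T(\omega)=\frac1N\sum_{t=1}^{N}\ \sum_{T\le\tau<2T}y_ty_{t+\tau}e^{-i\omega\tau}.$$

Let $T_j=(3/2)^j\log n$, and let $\omega_0$ maximize $|Z_{T_0^2}(\omega)|$ over $\Lambda$. As long as $T_j\le n/4$, put

$$\omega_{j+1}=\omega_j+\frac{\operatorname{sign}\operatorname{Im}Z_{T_j}(\omega_j)}{3T_j}. \tag{4}$$

Call the last value $\hat\lambda$. Refinement over geometrically growing lags is familiar from phase estimation (Kitaev, 1995). The estimator uses neither $\beta$ nor any other feature of the nuisance laws.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold with $d=1/2$ and $\beta<2$. Then $\hat\lambda$ attains the rate $n^{-1}$ if $\beta<1$, the rate $n^{-1}\log^2n$ if $\beta=1$, and the rate $n^{-1/(2\beta-1)}$ if $\beta>1$.*

In the remaining cases one lag is enough. Put $\rho_1=\frac12(a^2+\gamma_A(1))\rho(1)$. Let $\tilde\lambda\in\Lambda$ minimize the distance between $\rho_1\cos\lambda$ and $\frac1{n-1}\sum_{t<n}y_ty_{t+1}$.

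**Theorem 2.4.** *Let Assumptions 2.1 and 2.2 hold, with $\beta>1/2$ if $d=1/2$. Then*

$$\sup_{\lambda\in\Lambda}E(\tilde\lambda-\lambda)^2\le C\big(n^{-1}+n^{2d-3}\big).$$

## 3 Optimal rates for the stochastic cycle

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, the following rates hold for every $\varepsilon>0$. Here $\beta_0$ is absolute, and $\sigma_0$ depends only on $g_0$.*

| Phase | Attainable rate | Lower bound | Extra condition for the lower bound |
|---|---|---|---|
| $1<d<3/2$ | $n^{d-3/2}$ | $n^{d-3/2}$ | none |
| $1/2<d\le1$ | $n^{-1/2}$ | $n^{-1/2}$ | none |
| $d=1/2,\ \beta>3/2$ | $n^{-1/2}$ | $n^{-1/2}$ | $\beta>\beta_0$, or noise level at least $\sigma_0$ |
| $d=1/2,\ 1<\beta\le3/2$ | $n^{-1/(2\beta-1)}$ | $n^{-1/(2\beta-1)-\varepsilon}$ | noise level at least $\sigma_0$ |
| $d=1/2,\ \beta=1$ | $n^{-1}\log^2n$ | $n^{-1}$ | none |
| $d=1/2,\ \beta<1$ | $n^{-1}$ | $n^{-1}$ | none |

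### 3.1 Integrated and fractionally integrated phase

For $d\ge1$, reduction modulo $2\pi$ does not change the rate. For $1/2<d<1$ it costs a factor $n^{1-d}$, which approaches $\sqrt n$ as $d\downarrow1/2$. This happens although the autocovariance (3) decays more slowly than any exponential.

Cycles also cannot be counted accurately in this range. The total phase $\theta_n-\theta_0$ differs from $\lambda n$ by only $O_P(n^{d-1/2})$. Yet no estimator of it has error $o_P(\sqrt n)$ uniformly in $\lambda$, since division by $n$ would contradict the theorem.

### 3.2 Flicker phase and cyclical long memory

For $d=1/2$ the phase has a $1/|\omega|$ spectrum, and the envelope in (3) is of order $\tau^{-\beta}$. This realizes the slow decay of autocovariances that Lenart (2024) anticipates. The series has cyclical long memory exactly when $\beta\le1$, and then the exponent is $1$, as for a linear process with a pole.

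For $1<\beta<3/2$ the autocovariances are summable, but the estimator (4) is still faster than $\sqrt n$. The exponent has the form known from the estimation of a cusp location (Ibragimov and Has'minskii, 1981). At high noise levels, Theorem 3.1 shows that no estimator improves on this exponent, although the process is far from Gaussian.

The percolation picture explains the exponent. Per unit of time, stretches of length about $\ell$ that are cut off at both ends occur with frequency about $\ell^{1-2\beta}$. Each carries information of order $\min(1,h\ell)^2$. Summing over scales gives roughly $|h|^{\min(2,\,2\beta-1)}$.

### 3.3 Limitations

For $1<\beta\le\beta_0$ and a low noise level, the only lower bound we prove is $n^{-1}$. We expect the table to hold there too. Our value of $\beta_0$ is large and has not been optimized. For $1\le\beta\le3/2$ we determine the exponent, but not the exact order. Finally, $\tilde\lambda$ uses the constant $\rho_1$, and we make no claim about root-$n$ estimation when the nuisance laws are completely unknown.

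## Appendix

**Notation.** Fix $n$ and $h$. For $t\in\mathbb Z$, let $\delta_t\in\mathbb R^n$ be the $t$-th unit vector if $1\le t\le n$, and zero otherwise. For $f\in\mathbb R^n$ put $f_t=\langle\delta_t,f\rangle$ and

$$\Sigma(f)=\operatorname{Var}\sum_tf_tX_t=\frac1{2\pi}\int|\hat f|^2g .$$

An *edge* is a vector $\delta_s-\delta_t$. The letter $U$ always denotes a subspace spanned by edges.

Let $Q$ be a nonnegative quadratic form. On the torus $\mathbb R^n/2\pi\mathbb Z^n$, consider the sum of a centred Gaussian vector with covariance form $Q$ and an independent uniform element of the image of $U$. Let $D(U,Q)$ be the divergence of the law of this sum translated by $h\mathbf 1$ from the untranslated law. By the data processing inequality, $D$ is nonincreasing in $Q$, and

$$D(U,Q)\le\tfrac12\|x\|_Q^2\quad\text{for all }x\in h\mathbf 1+U+2\pi\mathbb Z^n, \tag{A.1}$$

where $\|x\|_Q=\sup\{\langle x,f\rangle:Q(f)\le1\}$. The sample is obtained from $(\lambda+X_t\bmod2\pi)_{t\le n}$ by a randomization that does not involve $\lambda$. Hence

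$$\mathcal K_n(h)\le D(\{0\},\Sigma). \tag{A.2}$$

**Proof of Theorem 2.1.** Take the sequence that equals $1$ on $[1,n]$ and falls linearly to $0$ over $n$ steps on each side. Subtract its translate by $4n$, and call the result $\phi$. Then $\phi=1$ on $[1,n]$ and $\hat\phi(0)=0$. Bounding the first moment and the second differences of $\phi$ gives

$$|\hat\phi(\omega)|\le C\min\big(n^2|\omega|,\,n^{-1}\omega^{-2}\big).$$

By the Cauchy–Schwarz inequality, $\|\mathbf 1\|_\Sigma^2\le\frac1{2\pi}\int|\hat\phi|^2/g\le Cn^{3-2d}$. Now use (A.1) and (A.2). ∎

The proof of Theorem 2.2 needs five lemmas. For a finitely supported sequence $F$, put

$$\mathcal E(F)=\sum_{s<t}\frac{(F_s-F_t)^2}{(t-s)^2}.$$

The forms $\mathcal E_J$, $\mathcal E^{<\ell}$ and $\mathcal E^{\ge\ell}$ keep only the pairs with $s,t\in J$, with $t-s<\ell$ and with $t-s\ge\ell$, respectively. The average of $F$ over $J$ is $\bar F_J$. Clearly $\mathcal E(F)\le7\sum F_s^2$.

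**Lemma A.1.** *Let $J$ be an interval of length $2^m$.*

*i) Let $I$ run over $J$ and the intervals of length at least two obtained from it by repeated halving, and let $I_\pm$ be the halves of $I$. Then $\sum_I(\bar F_{I_-}-\bar F_{I_+})^2\le4\mathcal E_J(F)$.*

*ii) For $s\in J$, $(F_s-\bar F_J)^2\le m\,\mathcal E_J(F)$.*

*iii) If $\bar F$ is the sequence of averages over consecutive blocks of length $R$, then $\mathcal E(\bar F)\le43\,\mathcal E^{\ge R}(F)$.*

*Proof.* By Jensen's inequality, the term of $I$ in i) is at most $4|I|^{-2}\sum_{s\in I_-,t\in I_+}(F_s-F_t)^2$. Each pair $(s,t)$ occurs for exactly one $I$, and $t-s<|I|$. This proves i).

The difference $F_s-\bar F_J$ is a sum of $m$ terms $\pm\frac12(\bar F_{I_-}-\bar F_{I_+})$, which gives ii).

For iii), Jensen's inequality gives $\mathcal E^{\ge2}(\bar F)\le\frac94\mathcal E^{\ge R}(F)$. Also,

$$(\bar F_i-\bar F_{i+1})^2\le2(\bar F_i-\bar F_{i+3})^2+2(\bar F_{i+1}-\bar F_{i+3})^2,$$

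so the adjacent pairs contribute at most $18\,\mathcal E^{\ge2}(\bar F)$. ∎

**Lemma A.2.** *Under the hypotheses of Theorem 2.2, there are numbers $c_r$, depending only on $g_1$ and $\beta$, with $\inf_r r^2c_r>0$ and $r^2c_r\to\beta$, such that*

$$\Sigma(f)\ge\sum_{s<t}c_{t-s}(f_s-f_t)^2+\sigma^2\sum_t(f_t-f_{t+1})^2 .$$

*Proof.* The form $\mathcal E^{\ge R}$ has the symbol

$$s_R(\omega)=\sum_{r\ge R}\frac{2(1-\cos r\omega)}{r^2}\le\min\big(\pi|\omega|,\,8/R\big).$$

Take $R_0=1$ and $b_0\in(0,\beta)$ so small that $b_0s_1\le g_1/2$. Put $b_m=(\beta-b_0)2^{-m}$ for $m\ge1$.

Suppose that $g^{(m)}=g_1-\sum_{i\le m}b_is_{R_i}$ satisfies $\inf g^{(m)}(\omega)/|\omega|>0$. Since $\liminf_{\omega\to0}g^{(m)}(\omega)/(\pi|\omega|)\ge2b_{m+1}$, the bound $s_R\le\pi|\omega|$ gives the same property for $g^{(m+1)}$ on a neighbourhood of zero, whatever $R_{m+1}$ is. The bound $s_R\le8/R$ gives it elsewhere once $R_{m+1}$ is large. Finally, set $c_r=r^{-2}\sum_{m:R_m\le r}b_m$. ∎

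The next lemma is the comparison with an erasure channel. Put $\eta(w)=\min\{36e^{-w},\,1-e^{-5/w}\}$ for $w>0$.

**Lemma A.3.** *Let $v$ be congruent to an edge modulo $U$, and suppose that $Q'=Q-w\langle v,\cdot\rangle^2$ is nonnegative. Then*

$$D(U,Q)\le\eta(w)\,D(U,Q')+(1-\eta(w))\,D(U+\mathbb Rv,Q').$$

*Proof.* Let $\varphi$ be the density of $N(0,w)$ modulo $2\pi$ with respect to the uniform law. We first show that convolution with $\varphi$ multiplies the divergence between any two laws $\mu,\mu'$ on the circle by at most $\eta(w)$.

The Fourier series gives $|\varphi-1|\le3e^{-w/2}$ for $w\ge1$. Also $\varphi\ge\sqrt{2\pi/w}\,e^{-\pi^2/(2w)}$. Using the second bound for $w\le2\pi$ and the first for $w>2\pi$, we get $\varphi\ge e^{-5/w}$. Convexity of the divergence then gives the factor $1-e^{-5/w}$.

If $36e^{-w}\le1$, then $\varphi\ge1/2$. The $\chi^2$ bound and Pinsker's inequality give

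$$\mathrm{KL}(\mu*\varphi\,\|\,\mu'*\varphi)\le2\|(\mu-\mu')*(\varphi-1)\|_\infty^2\le18e^{-w}\|\mu-\mu'\|_1^2\le36e^{-w}\,\mathrm{KL}(\mu\|\mu').$$

Now return to the torus. The uniform component absorbs $U$, so we may assume that $v$ is a nonzero edge. After an automorphism of the torus, $v$ is the first unit vector. The chain rule gives $D(U,Q')=D_1+D_2$, where $D_1$ is the divergence of the other coordinates and $D_2$ is the conditional divergence of the first. Here $D_1=D(U+\mathbb Rv,Q')$. Adding $N(0,w)$ to the first coordinate preserves $D_1$ and multiplies $D_2$ by at most $\eta(w)$. ∎

We call this operation a *trial* $(v,w)$, with *cost* $w\langle v,f\rangle^2$. A trial fails with probability $\eta(w)$, according to a fresh coin. If it succeeds, $v$ is added to $U$.

Trials may be chosen in the light of earlier outcomes. If their total cost is at most $Q-Q'$ on every outcome, then iteration of Lemma A.3 gives

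$$D(U,Q)\le E\,D(U',Q'), \tag{A.3}$$

where $U'$ is the final subspace and $Q'$ may be random. Trials with $v=0$ act only as auxiliary coins. We may therefore describe our schemes on all of $\mathbb Z$. In each scheme only finitely many trials, selected by finitely many coins, have $v\ne0$.

**Lemma A.4.** *Let $\inf_r r^2c_r>0$ and $\liminf r^2c_r\ge\beta>1$. There is $p_*\in(0,1)$, depending only on $(c_r)$ and $\beta$, with the following property. Let a subspace $U$, vectors $\nu_j\in\mathbb R^n$ $(j\in\mathbb Z)$ and a set of "broken" indices be random, and assume:*

*(a) $\nu_j=0$ outside a nonrandom finite set;*

*(b) if $j$ is not broken, then $\nu_j\equiv\nu_{j+1}\equiv\delta_s\pmod U$ for some $s$;*

*(c) each index is broken with probability at most $p_*$, and the states of any two sets of indices at distance at least $3$ are independent.*

*Put $F_j=\langle\nu_j,f\rangle$ and $Q(f)=\sum_{i<j}c_{j-i}(F_i-F_j)^2$. Let $\kappa\in[1,2]$ and $\kappa<2\beta-1$. If $\kappa<2$, assume also that all $\nu_j$ lie in $\mathbb Z^n$.*

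*Then, for every real $q$ and finite $\mathcal J\subset\mathbb Z$, there are a form $Q'$, trials of total cost at most $Q-Q'$ with final subspace $U'$, and a random vector*

$$x\in q\sum_{j\in\mathcal J}\nu_j+U'+2\pi\mathbb Z^n\qquad\text{with}\qquad E\|x\|_{Q'}^2\le C|\mathcal J|\,|q|^\kappa .$$

*The constant $C$ depends only on $(c_r)$, $\beta$ and $\kappa$.*

*Proof.* Levels are indexed by $k\ge k_0$, where $k_0$ is large and will depend only on $(c_r)$ and $\beta$. Put

$$L_k=2^k,\qquad\ell_{k_0}=1,\qquad\ell_{k+1}=L_k\ell_k .$$

Then $\log_2\ell_k\le k^2/2$, and $L_k=\ell_k^{o(1)}$ as $k\to\infty$.

At level $k$, each block $B_{k,i}=[i\ell_k,(i+1)\ell_k)$ contains one *anchor* $z_{k,i}$. Bond $i$ joins anchors $i$ and $i+1$, and it is either broken or intact. We maintain two properties: the vectors at the ends of an intact bond are congruent to the same $\delta_s$, and sets of bonds at distance at least $3$ are independent. Level $k_0$ is given by the hypotheses.

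*Step 1: the next level.* Write $L=L_k$. The block $B_{k+1,I}$ inherits the level-$k$ anchor with index $\iota_I$. We take $\iota_I=IL+L/4$ if no broken bond is within distance $L/8$ of this index, and $\iota_I=IL+3L/4$ otherwise.

Let $\mathcal S_I$ be the set of broken level-$k$ bonds in $[IL,(I+2)L)$. If its diameter exceeds $2$, declare the new bond $I$ broken and call it *crowded*. Otherwise, our choice puts both $\iota_I$ and $\iota_{I+1}$ at distance more than $L/8$ from $\mathcal S_I$. If no element of $\mathcal S_I$ lies between them, declare bond $I$ intact.

In the remaining case all of $\mathcal S_I$ lies between them, and we make one trial. For integers $k^5\le m,m'<L/8$, put

$$i=\min\mathcal S_I-m,\qquad j=\max\mathcal S_I+1+m',\qquad\phi_{mm'}=(m+m'+4)^{-2}.$$

Then $\iota_I<i<j<\iota_{I+1}$. Define

$$v=\frac{\sum\phi_{mm'}(\nu_{z_{k,i}}-\nu_{z_{k,j}})}{\sum\phi_{mm'}},\qquad w_k=\Big(1-\frac1k\Big)\beta_k\sum\phi_{mm'},$$

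where

$$\beta_k=\min\Big(\beta,\ \inf_{r\ge k}r^2c_r\Big)-\frac{2\beta}{k-1}.$$

Intact bonds join all the anchors $i$ to anchor $\iota_I$, and all the anchors $j$ to anchor $\iota_{I+1}$. So $v$ is congruent to an edge. Declare bond $I$ intact exactly when the trial $(v,w_k)$ succeeds.

This preserves the first property. The state of bond $I$ depends only on $\mathcal S_I$ and its own coin, which preserves the second. Since $\sum\phi_{mm'}=\log(L/k^5)+O(1)$, we have

$$w_k=(\beta+o(1))\log L_k, \tag{A.4}$$

and $w_k$ does not depend on $k_0$.

*Step 2: the cost.* Put $G_i=F_{z_{k,i}}$, and let $\bar F_i$ be the average of $F$ over $B_{k,i}$. We use Jensen's inequality and the inequality $(1-1/k)(u+u')^2\le u^2+ku'^2$. They bound the cost of the trial by

$$\beta_k\sum\phi_{mm'}(\bar F_i-\bar F_j)^2+2k\beta\sum\phi_{mm'}\big[(G_i-\bar F_i)^2+(G_j-\bar F_j)^2\big].$$

For $s\in B_{k,i}$ and $t\in B_{k,j}$ we have

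$$2k^5\ell_k<t-s\le(m+m'+4)\ell_k<\ell_{k+1}.$$

Hence the first sum is at most $\beta_k$ times the part of $\mathcal E(F)$ that comes from these pairs $(s,t)$. Different trials at level $k$ use different blocks, and different levels use disjoint ranges of $t-s$.

In the second sum, $\sum_{m'}\phi_{mm'}\le k^{-5}$. By Lemma A.1 ii), these terms total at most $\beta k^{-2}\mathcal E^{<\ell_k}(F)$ over all trials at level $k$. We reserve

$$Q'(f)=\beta\sum_{k\ge k_0}k^{-2}\,\mathcal E^{<2\ell_{k+1}}(F).$$

Consider the coefficient of $(F_s-F_t)^2$, with $r=t-s$, in the sum of $Q'$ and our bounds for all the costs. If $2k^5\ell_k<r<\ell_{k+1}$ for some $k$, the coefficient is at most $r^{-2}(\beta_k+2\beta/(k-1))\le c_r$. Otherwise it is at most $2\beta r^{-2}/(k_0-1)$, which is at most $c_r$ for large $k_0$. So the total cost is at most $Q-Q'$.

*Step 3: broken bonds.* Let $p_k$ be the supremum of the probabilities that a given level-$k$ bond is broken. By independence,

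$$p_{k+1}\le4L_k^2p_k^2+2L_k\eta(w_k)p_k. \tag{A.5}$$

Fix $\beta'\in(1,\beta)$. By (A.4), we can choose $k_0$ so that, for all $k\ge k_0$,

$$2L_k\eta(w_k)\le\tfrac12L_k^{1-\beta'},\qquad L_k^{\beta'-1}\ge2^{1+\beta'}.$$

Put $p_*=\frac18L_{k_0}^{-1-\beta'}$. Induction gives $p_k\le\frac18L_k^{-1-\beta'}$ and $p_{k+1}\le L_k^{1-\beta'}p_k$. Thus $p_k\le\ell_k^{1-\beta'}$, which is eventually smaller than any power of $1/L_k$. Substituting this in (A.5) gives $p_{k+1}\le L_k^{1-\beta+o(1)}p_k$, and therefore

$$p_k\le\ell_k^{1-\beta+o(1)}. \tag{A.6}$$

We also need a bound for two distinct bonds $I<I'$ at level $k+1$:

$$\mathbb P(I\text{ and }I'\text{ are broken})\le16L_k^2p_k^2. \tag{A.7}$$

If $I'-I\ge3$, this follows from independence. Otherwise, the event forces two broken level-$k$ bonds at distance at least $3$ in $[IL_k,(I+4)L_k)$. This is clear if either bond is crowded. If neither is, then $\mathcal S_I$ and $\mathcal S_{I'}$ are nonempty and lie on opposite sides of $\iota_{I+1}$, at distance more than $L_k/8$ from it. A union bound proves (A.7).

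*Step 4: the vector $x$.* Let $z=z_{k,i}$ with $\iota_I\le i<\iota_{I+1}$. Its *successor* $z^+$ is $z_{k+1,I}$ if no bond in $[\iota_I,i)$ is broken, and $z_{k+1,I+1}$ otherwise. Call $z$ *trapped* if both $[\iota_I,i)$ and $[i,\iota_{I+1})$ contain a broken bond. If $z$ is not trapped, then $\nu_z\equiv\nu_{z^+}$.

Starting from $j\in\mathcal J$ and taking successors, we obtain the level-$k$ *carrier* of $j$. It lies within $4\ell_k$ of $j$. Hence the number $m_z$ of points of $\mathcal J$ carried by a level-$k$ anchor $z$ is at most $9\ell_k$.

If the carrier of $j$ is trapped, two distinct bonds are broken in a nonrandom window of $O(L_k)$ bonds. By (A.6) and (A.7), this has probability at most $C\ell_k^{2-2\beta+o(1)}$.

If $\kappa=2$, put $q_z=qm_z$. If $\kappa<2$, let $q_z\in[-\pi,\pi]$ be congruent to $qm_z$ modulo $2\pi$. In both cases,

$$q_z^2\le C|q|^\kappa\ell_k^{\kappa-1}m_z .$$

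Define $x_k=\sum q_z(\nu_z-\nu_{z^+})$, where the sum is over the trapped anchors at level $k$.

Both $z$ and $z^+$ lie in $B_{k+1,I}\cup B_{k+1,I+1}$, which contains $2L_k$ anchors of level $k$. Lemma A.1 ii) therefore gives

$$\sum_z(F_z-F_{z^+})^2\le Ck^2L_k\,\mathcal E^{<2\ell_{k+1}}(F)\le Ck^4L_k\,Q'(f).$$

By the Cauchy–Schwarz inequality,

$$E\|x_k\|_{Q'}^2\le Ck^4L_k\,E\sum_{z\text{ trapped}}q_z^2\le C|\mathcal J|\,|q|^\kappa\,\ell_k^{\kappa+1-2\beta+o(1)}. \tag{A.8}$$

Stop at a large level $K$. Modulo $U'+2\pi\mathbb Z^n$, the vector $q\sum_{\mathcal J}\nu_j$ equals $\sum_{k<K}x_k$ plus a combination of the vectors at the level-$K$ carriers. For large $K$, these carriers lie within $5\ell_K$ of the origin, and the vector at $z_{K,7}$ is zero by (a).

If all level-$K$ bonds with $|i|\le7$ are intact, that combination lies in $U'$, and we take $x=\sum_{k<K}x_k$. Since $\kappa<2\beta-1$, (A.8) and Minkowski's inequality give the required bound on this event.

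The other event has probability at most $15p_K$. On it we take $x=q\sum_{\mathcal J}\nu_j$. The norm of this vector has a nonrandom bound independent of $K$, because of (a) and the inequality $Q'\ge c\sum(F_j-F_{j+1})^2$. Its contribution is therefore at most $|\mathcal J||q|^\kappa$ for large $K$. ∎

The last lemma creates the starting configuration when the noise is small. For a dyadic interval $I=[i2^m,(i+1)2^m)$, let $\hat I$ be its dyadic parent, and put $u_I=|I|^{-1}\sum_{t\in I}\delta_t$. We abbreviate $\langle v,f\rangle^2$ to $[v]^2$.

**Lemma A.5.** *For every $p\in(0,1)$ and $\alpha_*\ge1$ there is $b<\infty$ with the following property. Let $R$ be a power of two and let $\alpha_0>0$. Then there are a length $\ell\ge R$, not depending on $n$, and a scheme of trials after which:*

- *the dyadic blocks $J$ of length $\ell$ are "good" independently, each with probability at least $1-p$;*
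- *each good block has a vector $\nu_J$, a convex combination of the $\delta_t$ with $t\in J$, that is congruent to some $\delta_s$;*
- *the total cost plus $\alpha_*\sum_{J\text{ good}}[\nu_J-u_J]^2$ is at most*

$$\alpha_0\sum_{|J|=R}[\delta_{\min J}-u_J]^2+b\sum_{|I|\ge R}[u_I-u_{\hat I}]^2. \tag{A.9}$$

*Proof.* We construct generations of blocks, each generation with a number $\alpha$. A good block $J$ holds the *credit* $\alpha[\nu_J-u_J]^2$. We maintain that this credit and the cost of all trials inside $J$ are together covered by the terms of (A.9) that involve only subintervals of $J$.

Initially, all blocks of length $R$ are good, with $\nu_J=\delta_{\min J}$ and $\alpha=\alpha_0$. It suffices to show that $\alpha$ can be doubled whenever $\alpha<\alpha_*$, with $b$ depending only on $p$ and $\alpha_*$.

Group the current blocks into dyadic intervals $G$ of $16$ blocks. Suppose that all $16$ are good, with vectors $\nu_1,\dots,\nu_{16}$. Four parent steps lead from each block to $G$. Give each block a share $b/16$ of each of these four terms of (A.9). If $b\ge64\alpha_*$, then $1/\alpha+64/b\le2/\alpha$. So, by the Cauchy–Schwarz inequality, the credits and these terms cover

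$$\frac\alpha2\sum_{i=1}^{16}[\nu_i-u_G]^2 .$$

Make the $15$ trials $(\nu_i-\nu_{i+1},\alpha/16)$. They cost at most half of this amount. The other half is at least $4\alpha[\nu_G-u_G]^2$, where $\nu_G$ is the average of the $\nu_i$. If all the trials succeed, $\nu_G$ is congruent to some $\delta_s$, and we call $G$ successful. The groups are successful independently, each with probability at least $(1-p)^{16}e^{-1200/\alpha}$.

Since $\alpha<\alpha_*$, there are $C_1=C_1(p,\alpha_*)$ and an integer $m\le C_1/\alpha$ such that $2^m$ groups contain a successful one with probability at least $1-p$. Let each new block $J$ consist of $2^m$ groups. Call it good if one of them is successful, and let $\nu_J=\nu_G$ for the first such group $G$.

There are $m$ parent steps from $G$ to $J$, and their terms in (A.9) are still unused. If $b\ge4C_1$, then

$$\frac1{4\alpha}+\frac mb\le\frac1{2\alpha}.$$

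Another application of the Cauchy–Schwarz inequality gives the credit $2\alpha[\nu_J-u_J]^2$. ∎

**Proof of Theorem 2.2.** *Part ii).* Take $(c_r)$ from Lemma A.2 and $p_*$ from Lemma A.4, and put $\nu_j=\delta_j$.

Suppose first that $\sigma\ge\sigma_0$. Use the last term in Lemma A.2 for the trials $(\delta_j-\delta_{j+1},\sigma^2)$, and call $j$ broken if its trial fails. The failures are independent and have probability at most $36e^{-\sigma_0^2}$.

Suppose instead that the measurement noise is large. Given the amplitudes and phases, the $y_t$ are independent normal variables with means in $[-a_*,a_*]$. Each of their densities dominates the $N(0,\sigma_e^2)$ density evaluated at $|y|+a_*$. This function has mass $1-p$ with $p\le1/\sigma_0$. So we can generate the sample by marking each $t$ independently with probability $p$, and drawing $y_t$ from a fixed law when $t$ is unmarked.

Reveal the marks, and call marked indices broken. The law of the sample is unchanged if an independent uniform angle is added to each unmarked $\theta_t$. Hence $\mathcal K_n(h)\le E\,D(U,\Sigma)$, where $U$ is spanned by the edges $\delta_t-\delta_{t+1}$ with $t$ unmarked. We mark all $t\in\mathbb Z$. Among the additional indices only $t=0$ gives a nonzero edge, and its effect is absorbed by $\psi$.

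In both cases Lemma A.4 applies once $\sigma_0$ is large. Take $q=h$ and $\mathcal J=\{1,\dots,n\}$, and use (A.1)–(A.3).

*Part i).* Let $p_*$ be the constant of Lemma A.4 for $c_r=2/r^2$ and $\beta=2$. Choose $w_*$ with $36e^{-w_*}\le p_*/3$, and put $B=w_*+2$. Let $b$ be the constant of Lemma A.5 for $p=p_*/3$ and $\alpha_*=14B+1$. Put $\beta_0=172(b+B)$. All these constants are absolute.

If $\beta>\beta_0$, Lemma A.2 gives $c_*>0$ and a power of two $R\ge2$ such that

$$\Sigma(f)\ge c_*\mathcal E(f)+86(b+B)\,\mathcal E^{\ge R}(f).$$

Apply Lemma A.5 with $\alpha_0=c_*/\log_2R$. By Lemma A.1 ii), the first term of (A.9) is at most $c_*\mathcal E(f)$. By parts i) and iii) of that lemma, applied to the averages over blocks of length $R$, the second term is at most $86b\,\mathcal E^{\ge R}(f)$.

Index the blocks of length $\ell$ by $j$, and put $\nu_j=u_j$ for blocks that are not good. Write $F_j=\langle\nu_j,f\rangle$ and $\tilde f_j=\langle u_j,f\rangle$. By Lemma A.1 iii) and the bound $\mathcal E\le7\|\cdot\|_2^2$, the part of $\Sigma$ not yet spent is at least

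$$2B\,\mathcal E(\tilde f)+(14B+1)\sum_j(F_j-\tilde f_j)^2\ \ge\ B\,\mathcal E(F)+Q''(f),$$

where $Q''(f)=\sum_j(F_j-\tilde f_j)^2$.

Make the trial $(\nu_j-\nu_{j+1},w_*)$ for each pair of adjacent good blocks. The total cost is at most $w_*\mathcal E(F)$. Call $j$ broken unless this trial is made and succeeds. Then (a)–(c) hold, and $2\mathcal E(F)+Q''$ is still available.

Let $\mathcal J$ index the blocks that meet $[1,n]$, so that $|\mathcal J|\le n$. We have

$$h\mathbf 1=h\ell\sum_{j\in\mathcal J}\nu_j+h\ell\sum_{j\in\mathcal J}(u_j-\nu_j).$$

The second vector has squared $Q''$-norm at most $n\ell^2h^2$. Apply Lemma A.4 to the first, with $\kappa=2$ and $q=h\ell$. Since $\|x+x'\|^2_{Q'+Q''}\le\|x\|_{Q'}^2+\|x'\|_{Q''}^2$, the bounds (A.1)–(A.3) give $\mathcal K_n(h)\le Cn\ell^2h^2$. The length $\ell$ does not depend on $n$ or $h$. ∎

We turn to the estimators. Put $S_t=\sin\theta_t$, $z_t=e^{i\theta_t}$ and $\xi_t=A_tS_t+e_t$, so that $y_t=aS_t+\xi_t$. Define

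$$\epsilon_n(T)=\begin{cases}(T/n)^\beta,&\beta<1,\\ T\log^2T/n,&\beta=1,\\ T^{2\beta-1}/n,&\beta>1.\end{cases}$$

**Lemma A.6.** *Under the hypotheses of Theorem 2.3, let $2\le T\le n/4$, and let $|w_\tau|\le1$ for $T\le\tau<2T$. Then*

$$\frac1N\sum_{t\le N}\sum_\tau w_\tau y_ty_{t+\tau}=\frac{a^2}2\sum_\tau w_\tau\rho(\tau)\cos\lambda\tau+b(w)+\zeta(w).$$

*Here $b$ and $\zeta$ are linear in $w$, $|b(w)|\le C/T$, and $E|\zeta(w)|^2\le CT^{2-2\beta}\epsilon_n(T)$, uniformly in $\lambda$.*

*Proof.* Put $m_T=\sum_{1\le\tau\le T}\tau^{-\beta}$. Given the phases, the $\xi_t$ are centred. Their covariances and fourth cumulants are dominated by fixed summable sequences.

The terms $\xi_t\xi_{t+\tau}$ therefore have a conditional mean $b(w)$ bounded by $\sum_{\tau\ge T}|\gamma_A(\tau)|\le C/T$. Their conditional variance is at most $CT/n$. Since $|E(S_sS_t)|\le\rho(s-t)$, each of the two mixed terms has second moment at most

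$$\frac Cn\sum_{\tau,\tau'}\rho(\tau-\tau')\le\frac{CTm_T}n .$$

It remains to bound the variance of the terms $S_tS_{t+\tau}=\frac12\operatorname{Re}(z_{t+\tau}\bar z_t-z_{t+\tau}z_t)$. Write $\rho_{st}=\rho(s-t)\asymp(1+|s-t|)^{-\beta}$. Then

$$|E(z_sz_{s'}\bar z_t\bar z_{t'})|=\frac{\rho_{st}\rho_{st'}\rho_{s't}\rho_{s't'}}{\rho_{ss'}\rho_{tt'}}\le C(\rho_{st}\rho_{s't'}+\rho_{st'}\rho_{s't}). \tag{A.10}$$

To see the inequality, suppose by symmetry that $|s-t|$ is the smallest of the four distances in the numerator. Then $|s-s'|\le2|s'-t|$ and $|t-t'|\le2|s-t'|$, so the fraction is at most $C\rho_{st}\rho_{s't'}$.

Consider two summands $(t,\tau)$ and $(t',\tau')$, and let $r=|t-t'|$. By (A.10), the pairs with $r\le4T$ contribute at most $C(T^{3-2\beta}+Tm_T^2)/n$ to the variance of either sum.

For $r>4T$, the covariance of the terms $z_{t+\tau}z_t$ is $O(r^{-2\beta})$ by (A.10). The covariance of the terms $z_{t+\tau}\bar z_t$ has modulus $\rho(\tau)\rho(\tau')|e^{c}-1|$, where

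$$c=\operatorname{Cov}(P_{t+\tau}-P_t,\ P_{t'+\tau'}-P_{t'})=O(T^2/r^2).$$

Summing, and using $T^{1-\beta}\le Cm_T$, we obtain

$$E|\zeta(w)|^2\le\frac Cn\Big(Tm_T^2+T^2\sum_{T\le r\le n}r^{-2\beta}\Big).$$

This gives the claim in all three cases. For $\beta<1$, use $r^{-2\beta}\le T^{-\beta}r^{-\beta}$. ∎

**Proof of Theorem 2.3.** Put $\Phi_T(x)=\sum_{T\le\tau<2T}\rho(\tau)e^{ix\tau}$, so that $\Phi_T(0)\asymp T^{1-\beta}$. Since $g(0)=0$,

$$V(\tau+1)-V(\tau)=-\sum_{|k|>\tau}\gamma_X(k)=O(1/\tau).$$

Summation by parts then gives $|\Phi_T(x)|\le CT^{-\beta}/|\sin(x/2)|$. By Lemma A.6,

$$Z_T(\omega)=\frac{a^2}4\Phi_T(\lambda-\omega)+O(T^{-\beta}+T^{-1})+\zeta_T(\omega),$$

uniformly for $\omega$ in a compact neighbourhood of $\Lambda$ inside $(0,\pi)$. The middle term is $o(T^{1-\beta})$ because $\beta<2$.

Lemma A.6 also applies to $\zeta_T'(\omega)/(2T)$. Integrating the derivative shows that, for every interval $I$ of length $2/T$,

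$$E\sup_{\omega\in I}|\zeta_T(\omega)|^2\le CT^{2-2\beta}\epsilon_n(T). \tag{A.11}$$

First take $T=T_0^2$, and cover $\Lambda$ by $O(T)$ such intervals. Since $T\epsilon_n(T)\to0$, we get $\sup_\Lambda|\zeta_T|=o_P(T^{1-\beta})$. Also, $|\Phi_T(\lambda-\omega)|=o(T^{1-\beta})$ when $|\lambda-\omega|>1/T_0$. Hence $|\omega_0-\lambda|\le1/T_0$ with probability tending to one, uniformly in $\lambda$.

Now suppose that $x=\lambda-\omega_j$ satisfies $|x|\le1/T_j$. If $|x|\le1/(3T_j)$, then (4) gives $|\lambda-\omega_{j+1}|\le2/(3T_j)=1/T_{j+1}$, whatever the sign.

Otherwise $1/3\le|x|\tau\le2$ for all lags used. So $\operatorname{Im}\Phi_{T_j}(x)$ has the sign of $x$ and modulus at least $\sin(1/3)\,\Phi_{T_j}(0)$. By (A.11), applied to the interval centred at $\lambda$, the sign in (4) is correct outside an event of probability $C\epsilon_n(T_j)$. A correct sign again gives $|\lambda-\omega_{j+1}|\le1/T_{j+1}$.

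The error probabilities grow geometrically in $j$. All the steps from $j$ onwards move the estimate by at most $1/T_j$ in total. Therefore, whenever $T_j\le n/4$,

$$\sup_\lambda\mathbb P_\lambda(|\hat\lambda-\lambda|>2/T_j)\le o(1)+C\epsilon_n(T_j).$$

Choose $T_j$ of order $1/(Mr_n)$, where $r_n$ is the stated rate, and let $M\to\infty$. ∎

**Proof of Theorem 2.4.** Given the phases, $\sum_{t<n}y_ty_{t+1}$ has variance $O(n)$ and mean

$$\tfrac12\big(a^2+\gamma_A(1)\big)\sum_{t<n}\big[\cos(\lambda+X_{t+1})-\operatorname{Re}(z_tz_{t+1})\big].$$

We have $\operatorname{Cov}(e^{iX_s},e^{iX_t})=e^{-\gamma_X(0)}\gamma_X(s-t)+O(\gamma_X(s-t)^2)$. Hence the sum of the cosines has variance at most

$$V(n-1)+Cn\sum_{|k|<n}\gamma_X(k)^2\le C(n+n^{2d-1}).$$

The variables $z_tz_{t+1}$ are centred. Their covariance at lag $k$ has modulus

$$\exp\Big(-\tfrac12\operatorname{Var}\big(2(P_{t+k}-P_t)+X_{t+k+1}-X_{t+1}\big)\Big)\le Ce^{-V(k)},$$

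which is summable by (2).

So the sample autocovariance at lag one has mean $\rho_1\cos\lambda$ and variance $O(n^{-1}+n^{2d-3})$. Finally, $\rho_1\ne0$, and the cosine has a Lipschitz inverse on $\Lambda$. ∎

**Proof of Theorem 3.1.** The attainable rates are those of Theorems 2.3 and 2.4.

If $\mathcal K_n(h)\le1/2$, Pinsker's inequality shows that the laws at $\lambda$ and $\lambda+h$ are within $1/2$ in total variation. Every estimator then errs by at least $|h|/2$ with probability at least $1/4$ under one of them. It remains to take $h$ to be a small multiple of the stated lower bound.

Theorem 2.1 handles the first row and the last two rows. For $1/2<d\le1$, the function $g_1=|1-e^{i\omega}|^{2-2d}g_0$ satisfies the hypotheses of Theorem 2.2 for every finite $\beta>1$, so part i) handles the second row. The third row follows from part i), or from part ii) with $\kappa=2$. The fourth row follows from part ii), with $h=cn^{-1/\kappa}$ and $\kappa$ close to $2\beta-1$. ∎

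## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 30.

Barbieri, A. and Colavolpe, G. (2007). On the Cramer-Rao bound for carrier frequency estimation in the presence of phase noise. *IEEE Transactions on Wireless Communications*, 6.

Brown, D. R., Mudumbai, R. and Dasgupta, S. (2012). Fundamental limits on phase and frequency tracking and estimation in drifting oscillators. *Proceedings of ICASSP*.

Duminil-Copin, H., Garban, C. and Tassion, V. (2020). Long-range models in 1D revisited. arXiv:2011.04642.

Garban, C. (2023). Invisibility of the integers for the discrete Gaussian chain via a Caffarelli-Silvestre extension of the discrete fractional Laplacian. arXiv:2312.04536.

Garban, C. and Sepúlveda, A. (2020). Statistical reconstruction of the Gaussian free field and KT transition. arXiv:2002.12284.

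Giraitis, L., Hidalgo, J. and Robinson, P. M. (2001). Gaussian estimation of parametric spectral density with unknown pole. *Annals of Statistics*, 29.

Hannan, E. J. (1973). The estimation of frequency. *Journal of Applied Probability*, 10.

Harvey, A. C. (1985). Trends and cycles in macroeconomic time series. *Journal of Business and Economic Statistics*, 3.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Imbrie, J. Z. and Newman, C. M. (1988). An intermediate phase with slow decay of correlations in one dimensional $1/|x-y|^2$ percolation, Ising and Potts models. *Communications in Mathematical Physics*, 118.

Kay, S. (1989). A fast and accurate single frequency estimator. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 37.

Kitaev, A. Yu. (1995). Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

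Lenart, Ł. (2024). Properties of stationary cyclical processes. arXiv:2405.08907.

Newman, C. M. and Schulman, L. S. (1986). One dimensional $1/|j-i|^s$ percolation models: the existence of a transition for $s\le2$. *Communications in Mathematical Physics*, 104.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2.

Tretter, S. A. (1985). Estimating the frequency of a noisy sinusoid by linear regression. *IEEE Transactions on Information Theory*, 31.

Walker, A. M. (1971). On the estimation of a harmonic component in a time series with stationary independent residuals. *Biometrika*, 58.
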